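# The price of an unknown index in estimating the error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives minimax rates, in the supremum norm, for the error distribution function in a single-index model. We impose fixed bounds on the link function and its first two derivatives, on the third moment and Fisher information of the errors, and on the density of the index. That density is also bounded away from zero on a given interval. The covariates are otherwise arbitrary. If the index vector is known, the rate is $n^{-1/2}$. If it is unknown, the rate is exactly $n^{-7/16}$, even when there are only two candidates. The same rates hold if the link is merely bounded outside the interval, and then the lower bound needs only one fixed, bounded covariate distribution. For bounded covariates and a link that is smooth on the interval and Hölder of order $s$ on the line, the root-$n$ rate is attainable if $s>3/8$ and unattainable if $s<3/8$. The upper bounds rest on a stability inequality for convolutions that nearly preserve the modulus of a characteristic function.

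*Key words and phrases.* Minimax lower bound; residual empirical distribution function; trimming; Fisher information.

## 1. Introduction

Let a response $Y$ depend on a vector $X$ of $p\ge2$ covariates through

$$Y=\varrho(\theta^\top X)+\varepsilon. \tag{1.1}$$

The link $\varrho$ is unknown, and $\theta$ lies in the set $\Theta$ of unit vectors with positive first coordinate. The error $\varepsilon$ is centered and independent of $X$, with distribution function $F$ and density $f$. The task is to estimate $F$ from $n$ independent copies of $(X,Y)$.

Root-$n$ expansions for residual-based estimators of $F$ in nonparametric regression are due to Akritas and Van Keilegom (2001), Müller, Schick and Wefelmeyer (2007) and Neumeyer and Van Keilegom (2010). Koul, Müller and Schick (2017), henceforth KMS, treat model (1.1). They use only observations whose estimated index falls into an interval on which the index density is bounded away from zero. For known $\theta$, their Theorem 5.1 gives the rate $n^{-1/2}$ if the link is twice continuously differentiable, the index density is bounded, and the errors have a third moment and finite Fisher information. Their Theorem 2.1 gives the same expansion for unknown $\theta$, under added conditions on the index and its estimator.

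One might hope that the added conditions can be dropped, since $F$ is identifiable without them. Results on the regression function point the same way. An unknown index leaves the univariate rate of the integrated risk unchanged (Gaïffas and Lecué, 2007), and the price for an unknown orientation found by Serdyukova (2026) in multi-index models is logarithmic. Known obstacles to root-$n$ estimation of the error variance come from low smoothness relative to the dimension; see Shen, Gao, Witten and Han (2020) and Aronow and Lopatto (2026). They do not arise for a twice differentiable function of one variable.

We show that the unknown index nevertheless costs a power of $n$. Under uniform versions of the above conditions for known $\theta$, the minimax rate for unknown $\theta$ is $n^{-7/16}$. We know of no earlier lower bound of this kind. The following example describes the mechanism informally; Section 3 makes it precise.

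EXAMPLE 1. Let $(\theta_1^\top X,\theta_2^\top X)$ be uniform on the union of the squares $[0,1]\times[2,3]$ and $[2,3]\times[0,1]$. Suppose that the link vanishes on $[0,1]$ and alternates irregularly between $a$ and $-a$ on $[2,3]$. Then one square shows the errors, and the other shows the errors blurred by $\pm a$. Which square is clean depends on whether $\theta$ equals $\theta_1$ or $\theta_2$. The variances do not reveal this if $a$ is of order $n^{-1/4}$.

Now let $f$ carry an oscillation of period $2a$. The blur reverses its sign, so the two squares suggest different error distributions, each close to a blurred version of the other. The blur also flattens the envelope of the oscillation, which goes unnoticed if the envelope has width $a^{1/2}$. The bound on the Fisher information then allows the height $a^{3/4}$. The two distribution functions differ by about $a^{7/4}=n^{-7/16}$.

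The harder part is to show that nothing worse can happen. Comparing residual variances leads only to the bound $n^{-3/8}$. We instead compare the characteristic functions of several residual samples on a weighted family of frequency intervals.

Section 2 states the results, and Section 3 constructs the least favorable models. Section 4 contains the stability inequality. Section 5 produces residuals without estimating $\theta$. The theorems are proved in Section 6.

## 2. Main Results

Fix $I=[0,1]$ and a constant $L\ge10$. We use the following conditions.

**(R)** The link is measurable and bounded by $L$. On $I$ it is twice continuously differentiable, with $|\varrho'|\le L$ and $|\varrho''|\le L$.

**(R\*)** The link is twice continuously differentiable on $\mathbb R$, and $|\varrho|$, $|\varrho'|$, $|\varrho''|$ are bounded by $L$.

**(G)** The index $\theta^\top X$ has a density that is at most $L$ everywhere and at least $1/L$ on $I$.

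**(F)** The error has mean zero, $E|\varepsilon|^3\le L$, and Fisher information for location at most $L$.

Conditions (G) and (F) are uniform versions of (G1), (F1) and (F2) of KMS. Condition (R\*) is a uniform version of their smoothness assumption, and (R) keeps this smoothness only on the trimming interval. With $\phi$ the characteristic function of $\varepsilon$, condition (F) implies

$$\|f\|_\infty\le L^{1/2},\qquad \int u^2|\phi(u)|^2\,du=2\pi\int (f')^2\le2\pi L^{3/2}. \tag{2.1}$$

Fix $\alpha\in(0,1/2)$. For a class $\mathscr P$ of models, let $r_n(\mathscr P)$ be the infimum of the numbers $r$ for which some estimator $\hat F$ satisfies

$$\sup_{P\in\mathscr P}P(\|\hat F-F\|_\infty>r)\le\alpha .$$

Constants $c$ and $C$ are positive and depend only on $p$, $L$, $\alpha$ and the smoothness parameters $s$ and $\beta$ below. All statements are for $n$ larger than such a constant, and $\asymp$ means that the ratio lies between $c$ and $C$.

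For $\Theta_0\subset\Theta$, let $\mathscr P(\Theta_0)$ be the class of models (1.1) with $\theta\in\Theta_0$ that satisfy (R), (G) and (F). Let $\mathscr P^*(\Theta_0)$ be the subclass that satisfies (R\*).

**Theorem 2.1.** *Let $\mathscr P$ be either $\mathscr P(\Theta_0)$ or $\mathscr P^*(\Theta_0)$. Then*

$$r_n(\mathscr P)\asymp\begin{cases}n^{-1/2}&\text{if $\Theta_0$ has one element,}\\ n^{-7/16}&\text{if $\Theta_0$ has at least two elements.}\end{cases}$$

*The constants do not depend on $\Theta_0$. For $\mathscr P(\Theta_0)$, the lower bound $cn^{-7/16}$ already holds for one known, bounded covariate distribution, which depends only on two elements of $\Theta_0$.*

The next result says how much smoothness outside $I$ restores the parametric rate when the covariates are bounded. For $0<s\le1/2$, let $\mathscr P_s$ consist of the models in $\mathscr P(\Theta)$ with $\|X\|\le L$ and $|\varrho(z)-\varrho(z')|\le L|z-z'|^s$ for all real $z,z'$. Put

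$$\gamma(s)=\begin{cases}7/16,& s\le1/4,\\ (24s+1)/(32s+8),&1/4<s\le3/8,\\ 1/2,& s>3/8.\end{cases}$$

**Theorem 2.2.** *If $s\le1/4$ or $s>3/8$, then $r_n(\mathscr P_s)\asymp n^{-\gamma(s)}$. If $1/4<s\le3/8$, then*

$$cn^{-\gamma(s)}\le r_n(\mathscr P_s)\le Cn^{-\gamma(s)}(\log n)^{3/8}.$$

One can also ask for a smoother error density. For $1<\beta\le3/2$ consider the condition

**(F$_\beta$)** Condition (F) holds and $\int|u|^{2\beta}|\phi(u)|^2\,du\le L$.

We let (F$_1$) stand for (F).

**Theorem 2.3.** *Let $\mathscr P$ consist of the models in $\mathscr P(\Theta)$, or of those in $\mathscr P^*(\Theta)$, that satisfy* (F$_\beta$)*. Then $r_n(\mathscr P)\asymp n^{-(4+3\beta)/16}$ for $1\le\beta<4/3$, and $r_n(\mathscr P)\asymp n^{-1/2}$ for $4/3<\beta\le3/2$.*

**Remark 2.1.** These results do not contradict Theorem 2.1 of KMS, which concerns a fixed model. Our least favorable models change with $n$, and the rank condition (R2) of KMS fails in them. Their covariate supports are not convex. For $\mathscr P^*(\Theta_0)$ the diameter of the support grows with $n$, which is unavoidable by Theorem 2.2. That theorem also shows that, for bounded covariates and $s>3/8$, the root-$n$ rate needs neither a rank condition nor an estimator of $\theta$.

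**Remark 2.2.** We do not settle the logarithm in Theorem 2.2 or the case $\beta=4/3$. Our estimator uses $L$, $\alpha$ and the smoothness parameters. It serves to identify the rates and is not meant for computation.

## 3. Least favorable models

In this section and the next, let $1\le\beta\le3/2$ and $n^{-3/5}\le v\le n^{-1/2}$, and set

$$\omega_n=n^{-1/8}v^{(2+3\beta)/8}.$$

The main case is $\beta=1$ and $v=n^{-1/2}$, where $\omega_n=n^{-7/16}$. Let $\kappa$ be a fixed, even, infinitely differentiable function with $0\le\kappa\le1$ that equals one on $[-1/2,1/2]$ and vanishes off $(-1,1)$.

LEMMA 3.1. *Let $\delta>0$ be a sufficiently small constant and $a=\delta v^{1/2}$. There are even densities $f_1,f_2$ satisfying* (F$_\beta$) *whose distribution functions obey $\|F_1-F_2\|_\infty\ge\delta^4\omega_n$, and which have the following property. For $\{i,k\}=\{1,2\}$ and $\sigma=\pm1$,*

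$$f_i(y-\sigma a)=f_k(y)+e_i(y)+\sigma o_i(y),$$

*where $e_i$ is even, $o_i$ is odd, both integrate to zero, and*

$$\int e_i^2/f_k\le C\delta^4/n,\qquad \int o_i^2/f_k\le C\delta^2v. \tag{3.1}$$

*Here $C$ does not depend on $\delta$.*

PROOF. Put $b=n^{1/4}v^{(2+\beta)/4}$ and $A=\delta a^\beta b^{-1/2}$. Then $a\le b\le1$ and $A\le a^{1/2}$. With $f_0$ the standard normal density, define

$$H(y)=Aa^2\kappa(y/b)\cos(\pi y/a),\qquad f_1=f_0+H'',\qquad f_2=f_0-H''.$$

The function $H$ vanishes off $[-b,b]$. For $j\le4$, Leibniz's rule gives $\|H^{(j)}\|_\infty\le CAa^{2-j}$, and hence $\|H^{(j)}\|_2\le C\delta a^{\beta+2-j}$. Thus $f_1$ and $f_2$ are even densities lying between $f_0/2$ and $3f_0/2$, with Fisher information at most $4+C\delta^2$. By Hölder's inequality and Plancherel's identity, the integral of $|u|^{2\beta}$ times the squared modulus of the Fourier transform of $H''$ is at most

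$$C\|H^{(3)}\|_2^{2(2-\beta)}\|H^{(4)}\|_2^{2(\beta-1)}\le C\delta^2 .$$

So (F$_\beta$) holds for small $\delta$. Moreover,

$$|F_1(a/2)-F_2(a/2)|=2|H'(a/2)|=2\pi Aa=2\pi\delta^{2+\beta}\omega_n\ge\delta^4\omega_n .$$

Take $i=1$; the other case follows on replacing $H$ by $-H$. Set

$$e_1(y)=\tfrac12[f_1(y-a)+f_1(y+a)]-f_2(y),\qquad o_1(y)=\tfrac12[f_1(y-a)-f_1(y+a)].$$

The parts of $e_1$ and $o_1$ that come from $f_0$ have squared $L_2(1/f_0)$-norms $\cosh(a^2)-1$ and $\sinh(a^2)$. A shift by $\pm a$ reverses the cosine, so the remaining parts are $H_e''$ and $H_o''$, where

$$H_e(y)=-Aa^2\cos(\pi y/a)\Big[\tfrac12\kappa\Big(\frac{y-a}b\Big)+\tfrac12\kappa\Big(\frac{y+a}b\Big)-\kappa\Big(\frac yb\Big)\Big],$$

$$H_o(y)=-Aa^2\cos(\pi y/a)\Big[\tfrac12\kappa\Big(\frac{y-a}b\Big)-\tfrac12\kappa\Big(\frac{y+a}b\Big)\Big].$$

Both vanish off $[-2b,2b]$. For $j\le2$, the $j$-th derivative of the first bracket is bounded by $C(a/b)^2b^{-j}$. Hence $|H_e''|\le CA(a/b)^2$, and also $|H_o''|\le CA$. Now (3.1) follows from $a^4\le\delta^4/n$, $A^2b(a/b)^4=\delta^{2\beta+6}/n$ and $A^2b\le a^2$. $\square$

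Let $\theta_1\ne\theta_2$ belong to $\Theta$; they are linearly independent. Let $N=\lceil n^2v^2\rceil$, and let $D_1,\dots,D_N$ be disjoint intervals of equal length in $[2,\infty)$, with union $D$. We specify $X$ as follows. The pair $(\theta_1^\top X,\theta_2^\top X)$ is uniform on $(I\times D)\cup(D\times I)$. The component of $X$ orthogonal to $\theta_1$ and $\theta_2$ is independent of this pair and uniform on a unit ball.

For $\sigma\in\{-1,1\}^N$, let $\varrho_\sigma$ be any link that vanishes on $I$ and equals $a\sigma_j$ on $D_j$. Let $P_{i,\sigma}$ denote the model with index $\theta_i$, link $\varrho_\sigma$ and error density $f_i$. We use Ingster's method of random signs; see Ingster and Suslina (2003).

PROPOSITION 3.1. *If $\delta$ is a sufficiently small constant, every estimator $\hat F$ satisfies*

$$\max_{i,\sigma}P_{i,\sigma}\big(\|\hat F-F_i\|_\infty\ge\delta^4\omega_n/2\big)>\alpha .$$

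PROOF. Under a reference law $Q$, let $X$ be as above, and let $Y$ have conditional density $f_i$ on $\{\theta_i^\top X\in I\}$, $i=1,2$. The likelihood ratio of $P_{1,\sigma}$ to $Q$ for one observation equals one on $\{\theta_1^\top X\in I\}$. On $\{\theta_1^\top X\in D_j\}$, which has probability $1/(2N)$, it equals $1+(e_1+\sigma_jo_1)(Y)/f_2(Y)$.

Write $\eta_e$ and $\eta_o$ for the two integrals in (3.1). By parity, the likelihood ratios for $\sigma$ and $\sigma'$ have inner product

$$1+\frac{\eta_e}2+\frac{\eta_o}{2N}\sum_{j=1}^N\sigma_j\sigma_j'\ \ge0$$

in $L_2(Q)$. Let $\bar P_i$ be the average of $P_{i,\sigma}^n$ over $\sigma$. Averaging the $n$-th power of the inner product gives

$$1+\chi^2(\bar P_1,Q^n)\le e^{n\eta_e/2}\cosh^N\Big(\frac{n\eta_o}{2N}\Big)\le\exp\Big(\frac{n\eta_e}2+\frac{n^2\eta_o^2}{8N}\Big)\le e^{C\delta^4}.$$

The same bound holds for $\bar P_2$. For small $\delta$, the total variation distance of $\bar P_1$ and $\bar P_2$ is therefore below $1-2\alpha$. The events $\{\|\hat F-F_i\|_\infty<\delta^4\omega_n/2\}$, $i=1,2$, are disjoint, and the claim follows. $\square$

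## 4. Properties of blurred error distributions

If each of two distributions is a convolution of the other with some probability measure, they are translates. This fact is classical in the comparison of location experiments; see Torgersen (1972). We need a quantitative substitute.

Throughout this section $\varepsilon$ satisfies (F$_\beta$), and $\Delta$ is a bounded random variable independent of $\varepsilon$. Let $F_\Delta$ be the distribution function of $\varepsilon+\Delta-E\Delta$, let $\psi$ be the characteristic function of $\Delta-E\Delta$, and put

$$d(u)=(1-|\psi(u)|^2)^{1/2}.$$

The level set bound in the first lemma is of the type introduced by Halász (1977).

LEMMA 4.1. *Suppose $0<\operatorname{Var}\Delta\le\sigma^2$. Let $U>0$ and $\bar d=\max_{[0,2U]}d$. Then*

(a) $|d(u)-d(u')|\le d(u-u')\le\sigma|u-u'|$ *for all $u,u'$;*

(b) *for $\eta>0$, the set $\{u\in[0,2U]:d(u)\le\eta\}$ has measure at most $12U\eta/\bar d$;*

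(c) $|\psi(u)-1|\le C\sigma U\bar d$ *for $0\le u\le2U$.*

PROOF. Let $\tilde\Delta=\Delta-\Delta'$, with $\Delta'$ an independent copy of $\Delta$. Then

$$d(u)^2=1-E\cos(u\tilde\Delta)=\tfrac12E|1-e^{iu\tilde\Delta}|^2,$$

and (a) follows from the triangle inequality in $L_2$.

Call the set in (b) $\mathcal A$. By continuity there are points $t_j\in[0,2U]$ with $d(t_j)=3j\eta$ for $0\le j\le\lfloor\bar d/(3\eta)\rfloor$. By (a), $d$ is within $\eta$ of $3j\eta$ on $t_j+\mathcal A$. These translates are therefore disjoint subsets of $[0,4U]$, which proves (b).

For (c), let $h(y)=y^2$ for $|y|\le1$ and $h(y)=2|y|-1$ otherwise. This function is convex and satisfies

$$|e^{iy}-1-iy|\le2h(y)\le4|y|\min(1,|y|).$$

Jensen's inequality and the Cauchy–Schwarz inequality give

$$|\psi(u)-1|\le2Eh(u\tilde\Delta)\le C\sigma U\big(E\min(1,U^2\tilde\Delta^2)\big)^{1/2}.$$

Finally, with $\sin(0)/0=1$,

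$$\bar d^2\ge\frac1{2U}\int_0^{2U}d(u)^2\,du=E\Big[1-\frac{\sin(2U\tilde\Delta)}{2U\tilde\Delta}\Big]\ge cE\min(1,U^2\tilde\Delta^2).\qquad\square$$

We now define a weighted family of frequency intervals. Let $U$ run through the powers of two with $1\le U\le n^{1/(2\beta+1)}$, and put

$$x_U=vU^2,\qquad \ell_U=\Big(\frac{U^\beta(1+x_U)}{v\sqrt n}\Big)^{1/2}\ge1 .$$

For each power of two $\ell$ with $\ell_U\le\ell\le U$, cut $[U,2U)$ into intervals $J$ of length $\ell$. Give each of them the weight

$$w_J=\frac{U^{2\beta}}{1+x_U}\,\frac{\ell_U}{\ell}.$$

Add the interval $J_0=[0,1)$ with weight one. For a vector $g$ indexed by these intervals, write $\|g\|_w^2=\sum_Jw_Jg(J)^2$. Define

$$\mathcal E_\Delta(J)=\int_J|\phi\psi|^2,\qquad \mathcal E_0(J)=\int_J|\phi|^2 .$$

Then $\mathcal E_0(J)-\mathcal E_\Delta(J)=\int_J|\phi|^2d^2\ge0$. We shall use

$$\sum_\ell\ell_U/\ell\le2,\qquad \sum_U\eta_U\le C,\quad\text{where }\eta_U=U^{2\beta}\int_U^{2U}|\phi|^2 . \tag{4.1}$$

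PROPOSITION 4.1. *Let $\beta\ne4/3$ and $\Lambda\ge1$. If $\operatorname{Var}\Delta\le\Lambda v$ and $\|\mathcal E_0-\mathcal E_\Delta\|_w\le\Lambda n^{-1/2}$, then*

$$\|F_\Delta-F\|_\infty\le C_\Lambda(n^{-1/2}+\omega_n).$$

PROOF. Constants in this proof may depend on $\Lambda$. We may assume $\operatorname{Var}\Delta>0$. Fourier inversion gives

$$\|F_\Delta-F\|_\infty\le\frac1\pi\int_0^\infty|\phi(u)|\,|\psi(u)-1|\,\frac{du}u. \tag{4.2}$$

The range $u\le1$ contributes at most $Cv\le Cn^{-1/2}$. By the Cauchy–Schwarz inequality, the range $u\ge n^{1/(2\beta+1)}$ also contributes at most $Cn^{-1/2}$. The rest is covered by the blocks $[U,2U)$.

Fix such a block. Write $x=x_U$, $\sigma=(\Lambda v)^{1/2}$ and $M=\sigma U/\bar d$. Lemma 4.1(a) gives $M\ge1/2$. By part (c), the number $\Psi=\max_{[0,2U]}|\psi-1|$ is at most $C\min(1,x/M)$. Treating $x\le1$ and $x>1$ separately, we obtain

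$$\Psi M^q\le Cx(1+x)^{q-1},\qquad q\in\{1/2,3/4\}. \tag{4.3}$$

By part (b), the subset of the block on which $d\le4\sigma\ell_U$ has measure at most $48M\ell_U$. The integral of $|\phi|$ over this subset is therefore at most

$$CM^{1/2}\ell_U^{1/2}U^{-\beta}. \tag{4.4}$$

For any other point $u$ of the block, choose a power of two $\ell$ with $2\sigma\ell<d(u)\le4\sigma\ell$. Then $\ell_U<\ell<U$. By part (a), the interval $J$ of length $\ell$ that contains $u$ satisfies

$$\sigma\ell\le d\le5\sigma\ell\quad\text{on }J.$$

Let $\mathcal J_\ell$ be the set of intervals of length $\ell$ in the block that have this property. By part (b), it has at most $60M$ elements. For each of them, $\mathcal E_0(J)-\mathcal E_\Delta(J)\ge v\ell^2\mathcal E_0(J)$. The hypothesis and the definitions of $w_J$ and $\ell_U$ thus give

$$\sum_{J\in\mathcal J_\ell}\mathcal E_0(J)^2\le\frac{C}{nv^2\ell^4}\cdot\frac{(1+x)\ell}{U^{2\beta}\ell_U}=\frac{C}{U^{4\beta}(1+x)}\Big(\frac{\ell_U}\ell\Big)^3 .$$

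By the Cauchy–Schwarz and Hölder inequalities,

$$\sum_{J\in\mathcal J_\ell}\int_J|\phi|\le\ell^{1/2}(60M)^{3/4}\Big(\sum_{J\in\mathcal J_\ell}\mathcal E_0(J)^2\Big)^{1/4}\le\frac{CM^{3/4}\ell_U^{1/2}}{U^\beta(1+x)^{1/4}}\Big(\frac{\ell_U}\ell\Big)^{1/4}.$$

Sum this bound over $\ell$, add (4.4), multiply by $\Psi/U$ and apply (4.3). The contribution of the block to (4.2) is then at most

$$\frac{Cx\,\ell_U^{1/2}}{(1+x)^{1/2}U^{1+\beta}}=Cn^{-1/8}v^{3/4}\,\frac{U^{1-3\beta/4}}{(1+vU^2)^{1/4}} .$$

If $\beta<4/3$, the exponent $1-3\beta/4$ lies in $(0,1/4]$. The terms then decay geometrically on both sides of $U=v^{-1/2}$, and their sum is at most $C\omega_n$. If $\beta>4/3$, their sum is at most $Cn^{-1/8}v^{3/4}\le Cn^{-1/2}$. $\square$

The next lemma shows that the norm is weak enough to be estimated at the parametric rate. Given independent copies $R_1,\dots,R_m$ of $R=\varepsilon+\Delta$, with mean $\bar R$, put

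$$\hat{\mathcal E}(J)=\frac1{m(m-1)}\sum_{j\ne k}\int_J\cos(u(R_j-R_k))\,du,\qquad \tilde F(t)=\frac1m\sum_{j=1}^m\mathbf 1[R_j-\bar R\le t]. \tag{4.5}$$

The first is the usual unbiased estimator of a quadratic functional; compare Laurent (1996).

LEMMA 4.2. *Suppose $|\Delta|\le2L$ and $m\ge cn$. Then*

(a) $c\operatorname{Var}\Delta\le\|\mathcal E_0-\mathcal E_\Delta\|_w\le Cv^{-1/2}\operatorname{Var}\Delta$;

(b) $E\|\hat{\mathcal E}-\mathcal E_\Delta\|_w^2\le C/n$ *and* $E\|\tilde F-F_\Delta\|_\infty\le Cn^{-1/2}$.

PROOF. Let $V=\operatorname{Var}\Delta$. For $0\le u\le1/(4L)$ we have $|\phi(u)|\ge1/2$ and $d(u)^2\ge u^2V/2$. So the term for $J_0$ gives the lower bound in (a). Since $d(u)^2\le u^2V$ for all $u$, (4.1) yields

$$\|\mathcal E_0-\mathcal E_\Delta\|_w^2\le V^2+CV^2\sum_U\frac{U^{4-2\beta}}{1+vU^2}\,\eta_U^2\le CV^2/v .$$

For (b), note that $R$ has a density bounded by $L^{1/2}$ and a characteristic function $\phi_R$ with $|\phi_R|\le|\phi|$. The statistic $\hat{\mathcal E}(J)$ is a U-statistic with mean $\mathcal E_\Delta(J)$. The conditional mean of its kernel given $R_1=y$ is $\operatorname{Re}\int_Je^{iuy}\overline{\phi_R(u)}\,du$. By Plancherel's identity, this conditional mean has second moment at most $C\mathcal E_0(J)$, and the kernel has second moment at most $C|J|$. Hence

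$$\operatorname{Var}\hat{\mathcal E}(J)\le C\big(\mathcal E_0(J)/n+|J|/n^2\big).$$

Summing with the weights and using (4.1), we obtain

$$E\|\hat{\mathcal E}-\mathcal E_\Delta\|_w^2\le\frac Cn+C\sum_U\Big(\frac{\eta_U}n+\frac{U^{2\beta+1}}{n^2}\Big)\le\frac Cn .$$

Finally, $\|\tilde F-F_\Delta\|_\infty$ is at most the Kolmogorov distance between the empirical and the true distribution of $R$, plus $L^{1/2}|\bar R-ER|$. Both terms have expectation at most $Cn^{-1/2}$. $\square$

## 5. Residuals from candidate regions

In this section the model belongs to $\mathscr P(\Theta)$, and $\mu_0(x)=\varrho(\theta^\top x)$. We construct a bounded number of regions, one of which is likely to lie in the unknown slab $\{\theta^\top x\in I\}$. For points $x_0,\dots,x_p$ of $\mathbb R^p$, called vertices, let

$$W(x_0,\dots,x_p)=\Big\{\sum_{j=0}^p\lambda_jx_j:\ \sum_{j=0}^p\lambda_j=1,\ \max_j|\lambda_j|\le1\Big\}.$$

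The idea is that of a barycentric spanner (Awerbuch and Kleinberg, 2008). Let $I'$ be the closed interval of length $1/(p+1)$ centered at $1/2$. If $z_0,\dots,z_p\in I'$, then $\sum\lambda_jz_j\in I$ for all admissible $\lambda$. Call a region *good* if all its vertices satisfy $\theta^\top x_j\in I'$.

LEMMA 5.1. *There is a constant $c_0>0$ with the following property. With probability at least $c_0$, the region $W$ spanned by $p+1$ independent copies of $X$ is good and has mass $P(X\in W)\ge c_0$.*

PROOF. Any $p+2$ points satisfy a nontrivial relation $\sum a_jx_j=0$ with $\sum a_j=0$. A point with maximal $|a_j|$ lies in the region spanned by the others.

Take $p+2$ independent copies of $X$. By (G), all their indices lie in $I'$ with probability at least $(L(p+1))^{-p-2}$. By exchangeability, the probability that this happens and the last copy lies in the region of the others is at least

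$$2c_0=\frac{(L(p+1))^{-p-2}}{p+2}.$$

So the mass of $W$, multiplied by the indicator that $W$ is good, has expectation at least $2c_0$. As this product is at most one, the claim follows. $\square$

Now fix a region $W$ of positive mass and let $m=\lfloor c_0n/4\rfloor$. Suppose we have $m$ independent observations from the law of $(X,Y)$ given $X\in W$. They follow model (1.1) with the same $F$. For a function $\mu$ on $W$, write

$$e(\mu)^2=E[(\mu_0(X)-\mu(X))^2\mid X\in W].$$

We use a consequence of Hoeffding's inequality. If each of $B$ independent statistics falls into an interval with probability at least $3/4$, then their median does so with probability at least $1-e^{-B/8}$.

The next proof is a median-of-means tournament, as in Lugosi and Mendelson (2020).

LEMMA 5.2. *There is an estimator $\hat\mu$ with $|\hat\mu|\le L$ such that, if $W$ is good, $e(\hat\mu)^2\le Cn^{-4/5}$ with probability $1-o(1)$, uniformly in the model and in $W$.*

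PROOF. The functions on $I$ that satisfy the bounds in (R) have an $n^{-2/5}$-net in the supremum norm with at most $\exp(Cn^{1/5})$ elements, all bounded by $L$; see van der Vaart and Wellner (1996, Theorem 2.7.1). For $x\in W$, let $\lambda(x)$ be the admissible coefficient vector of least Euclidean norm. Let $\mathscr M$ consist of the functions

$$x\mapsto r\Big(\sum_j\lambda_j(x)z_j\Big),$$

with $r$ in the net and $z_0,\dots,z_p$ in a grid of mesh $1/n$ in $I'$. Then $\log|\mathscr M|\le Cn^{1/5}$. If $W$ is good, the identity $\theta^\top x=\sum\lambda_j(x)\theta^\top x_j$ shows that some $\mu_*\in\mathscr M$ has $e(\mu_*)\le Cn^{-2/5}$.

For $\mu,\mu'\in\mathscr M$, the variable $(Y-\mu(X))^2-(Y-\mu'(X))^2$ has mean $e(\mu)^2-e(\mu')^2$ and variance at most $C(e(\mu)+e(\mu'))^2$. Form $B=\lceil C_0n^{1/5}\rceil$ disjoint groups of $\lfloor m/B\rfloor$ observations, and let $Z(\mu,\mu')$ be the median of the group means of this variable. For a large constant $C_0$, Chebyshev's inequality and a union bound show that, with probability $1-o(1)$,

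$$|Z(\mu,\mu')-e(\mu)^2+e(\mu')^2|\le\eta\,(e(\mu)+e(\mu'))\quad\text{for all }\mu,\mu'.$$

Here $\eta=Cn^{-2/5}$, and we may take $\eta\ge e(\mu_*)$.

Let $\hat\mu$ minimize $\max_{\mu'}Z(\mu,\mu')$ over $\mathscr M$. On the above event,

$$e(\hat\mu)^2-\eta e(\hat\mu)-2\eta^2\le Z(\hat\mu,\mu_*)\le\max_{\mu'}Z(\mu_*,\mu')\le9\eta^2/4 .$$

Hence $e(\hat\mu)\le3\eta$. $\square$

The last lemma is needed only for Theorem 2.2. It uses a projection statistic of the kind familiar from lack-of-fit testing; see Baraud, Huet and Laurent (2003).

LEMMA 5.3. *Let the model belong to $\mathscr P_s$ with $1/4<s\le1/2$, and put $\tau=(\log n/n)^{4s/(4s+1)}$. For every given $\mu$ with $|\mu|\le L$ there is a statistic $\hat T$ such that, with probability at least $1-1/n$,*

$$e(\mu)^2/4-C\tau\le\hat T\le2e(\mu)^2+C\tau .$$

PROOF. Let $B=\lceil8(p+1)\log(3n)\rceil$ and $q=\lfloor m/B\rfloor$. Put $N=\lfloor q^{2/(4s+1)}\rfloor$ and $k=\lfloor q/N\rfloor$, so that $k\ge2$. Form $B$ disjoint groups of size $m'=Nk$. Note that $\sqrt N/m'+N^{-2s}\le C\tau$.

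Consider one group and a unit vector $\vartheta$. Sort the observations by $\vartheta^\top X_j$, breaking ties by their labels, and cut them into $N$ consecutive blocks of size $k$. Let $\boldsymbol\mu$, $\boldsymbol\mu_0$, $\boldsymbol\Delta$ and $\mathbf R$ be the vectors with entries $\mu(X_j)$, $\mu_0(X_j)$, $\mu_0(X_j)-\mu(X_j)$ and $Y_j-\mu(X_j)$.

Let $\Pi_0$ be the projection onto the vectors that are constant on blocks. Let $z$ be $\boldsymbol\mu-\Pi_0\boldsymbol\mu$ scaled to unit length, or zero if that vector vanishes. Then $\Pi=\Pi_0+zz^\top$ is an orthogonal projection whose range contains $\boldsymbol\mu$. Define

$$T(\vartheta)=\big(\|\Pi\mathbf R\|^2-\|\mathbf R\|^2/k\big)/m' .$$

The matrix $\Pi_0-k^{-1}\mathrm{Id}$ has zero diagonal, operator norm at most one, and squared Frobenius norm at most $N$. Conditioning on the covariates and writing $e=e(\mu)$, we obtain

$$E\Big|T(\vartheta)-\frac{\|\Pi\boldsymbol\Delta\|^2-\|\boldsymbol\Delta\|^2/k}{m'}\Big|\le C\Big(\frac e{\sqrt{m'}}+\frac{\sqrt N}{m'}\Big).$$

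Also $E\big|\|\boldsymbol\Delta\|^2/m'-e^2\big|\le2Le/\sqrt{m'}$. By Markov's inequality, with probability at least $3/4$ both deviations are at most $e^2/8+C\tau$. On this event, $T(\vartheta)\le2e^2+C\tau$.

Suppose now that $\|\vartheta-\theta\|\le1/n$. Let $h_1,\dots,h_N$ be the ranges of $\vartheta^\top X_j$ within the blocks; their sum is at most $2L$. The Hölder condition and concavity give

$$\|\boldsymbol\Delta-\Pi\boldsymbol\Delta\|^2\le\|\boldsymbol\mu_0-\Pi_0\boldsymbol\mu_0\|^2\le kL^2\sum_{j=1}^N(h_j+2L/n)^{2s}\le Cm'N^{-2s}.$$

So on the same event $T(\vartheta)\ge e^2/4-C\tau$.

Take the median of $T(\vartheta)$ over the groups. Let $\hat T$ be the maximum of these medians over a $1/n$-net of the unit sphere with at most $(3n)^p$ points. A union bound completes the proof. $\square$

## 6. Proofs of Theorems 2.1–2.3

**Lower bounds.** All classes obey the lower bound $cn^{-1/2}$. To see this, take $\varrho=0$ and normal errors with standard deviations $1$ and $1+\delta n^{-1/2}$. The two samples have Kullback–Leibler divergence at most $C\delta^2$, and the distribution functions differ by at least $c\delta n^{-1/2}$.

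For the other lower bounds we apply Proposition 3.1 with three choices of the intervals $D_j$. In each of them $D$ has measure at least $1/2$, so (G) holds.

(i) Let $v=n^{-1/2}$, let the $D_j$ partition $[2,3]$, and let $\varrho_\sigma$ vanish off $[2,3]$. Then (R) holds, and the law of $X$ does not depend on $n$. With $\beta=1$ this proves the last assertion of Theorem 2.1.

(ii) Let $v=n^{-1/2}$, $D_j=[2j,2j+1]$ and

$$\varrho_\sigma(z)=a\sum_j\sigma_j\kappa(z-2j-1/2).$$

Then (R\*) holds and $\omega_n=n^{-(4+3\beta)/16}$. This gives the remaining lower bounds in Theorems 2.1 and 2.3.

(iii) Let $s\le3/8$, $\beta=1$ and $v=\min(n^{-1/2},n^{-4s/(4s+1)})$, and take $\theta_1\perp\theta_2$. Put $h=1/(2N)$. Let $D_j$ have length $h$ and midpoint $z_j=2+(2j-3/2)h$, and let

$$\varrho_\sigma(z)=a\sum_j\sigma_j\kappa((z-z_j)/h).$$

Then $\|X\|\le4$. The Hölder constant of $\varrho_\sigma$ is at most

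$$Cah^{-s}\le C\delta v^{1/2}(nv)^{2s}\le C\delta .$$

So for small $\delta$ the models belong to $\mathscr P_s$. Since $\omega_n=n^{-\gamma(s)}$, this gives the lower bound in Theorem 2.2.

**The estimator.** Choose a constant $K$ with $(1-c_0)^K\le\alpha/4$. Use the first $K(p+1)$ covariates to span regions $W_1,\dots,W_K$. Divide the remaining data into two parts, each of size at least $n/3$. Retain $W_k$ if each part has at least $m$ covariates in $W_k$. If no region is retained, return any distribution function.

For a retained region, compute $\hat\mu_k$ of Lemma 5.2 from the first $m$ such observations of the first part. Form the residuals $Y_j-\hat\mu_k(X_j)$ for the first $m$ such observations of the second part. From these residuals compute $\hat{\mathcal E}_k$ and $\tilde F_k$ as in (4.5).

Let $\hat{\mathcal E}_{\max}$ be the coordinatewise maximum of the $\hat{\mathcal E}_k$ over the retained regions. Our estimator is $\tilde F_{\hat k}$, where

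$$\hat k\ \text{ minimizes }\ \|\hat{\mathcal E}_{\max}-\hat{\mathcal E}_k\|_w \tag{6.1}$$

over these regions. The principle that the least blurred sample has the largest Fourier modulus is also used in image processing; see Delbracio and Sapiro (2015).

**Upper bounds.** Fix $k$. Condition on the vertices, on the first part, and on which covariates of the second part lie in $W_k$. The residuals are then independent copies of $\varepsilon+\Delta_k$, where $\Delta_k=\mu_0(X)-\hat\mu_k(X)$ and $X$ has its conditional law given $W_k$. The variable $\Delta_k$ is independent of $\varepsilon$ and bounded by $2L$.

By Lemma 5.1 and Chebyshev's inequality, some good region is retained with probability at least $1-\alpha/4-o(1)$. Apply Lemma 5.2, and Lemma 4.2(b) with Markov's inequality, to each of the $K$ regions. We find an event of probability at least $1-\alpha/2-o(1)$ on which a good region $W_{k_*}$ is retained,

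$$E\Delta_k^2\le Cn^{-4/5}\quad\text{for all retained good regions}, \tag{6.2}$$

and

$$\|\hat{\mathcal E}_k-\mathcal E_{\Delta_k}\|_w+\|\tilde F_k-F_{\Delta_k}\|_\infty\le Cn^{-1/2}\quad\text{for all retained regions}. \tag{6.3}$$

We work on this event.

If $\theta$ is known, the good regions can be recognized, and we use $\tilde F_{k_*}$ in place of $\tilde F_{\hat k}$. By (2.1), $f$ is Hölder with exponent $1/2$ and constant $C$. Hence

$$\|F_{\Delta_{k_*}}-F\|_\infty\le C(\operatorname{Var}\Delta_{k_*})^{3/4}\le Cn^{-3/5}.$$

Together with (6.3), this proves the first case of Theorem 2.1.

Now let $\theta$ be unknown. Since $v\ge n^{-3/5}$, Lemma 4.2(a) and (6.2) give

$$\|\mathcal E_0-\mathcal E_{\Delta_{k_*}}\|_w\le Cv^{-1/2}n^{-4/5}\le Cn^{-1/2}.$$

Coordinatewise we have $\mathcal E_{\Delta_{k_*}}\le\max_k\mathcal E_{\Delta_k}\le\mathcal E_0$. Since $K$ is a constant, (6.3) shows that both $\hat{\mathcal E}_{\max}$ and $\hat{\mathcal E}_{k_*}$ are within $Cn^{-1/2}$ of $\mathcal E_0$. The minimum in (6.1) is therefore at most $Cn^{-1/2}$. Another application of (6.3) yields

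$$\|\mathcal E_0-\mathcal E_{\Delta_{\hat k}}\|_w\le Cn^{-1/2}. \tag{6.4}$$

First take $v=n^{-1/2}$. By (6.4) and Lemma 4.2(a), $\operatorname{Var}\Delta_{\hat k}\le Cv$. Proposition 4.1 and (6.3) give

$$\|\tilde F_{\hat k}-F\|_\infty\le C\big(n^{-1/2}+n^{-(4+3\beta)/16}\big).$$

This completes the proofs of Theorems 2.1 and 2.3, and of Theorem 2.2 for $s\le1/4$.

For Theorem 2.2 with $s>1/4$, take $\beta=1$ and $v=\max(\tau,n^{-3/5})$. Before forming $\hat{\mathcal E}_{\max}$, compute the statistic $\hat T_k$ of Lemma 5.3 for each retained region, using $\mu=\hat\mu_k$ and the $m$ observations from the second part. Discard the region if $\hat T_k>C_1\tau$. The bounds of that lemma hold for all retained regions with probability at least $1-K/n$.

Since $n^{-4/5}\le\tau$, the region $W_{k_*}$ survives if the constant $C_1$ is large enough. So (6.4) remains valid. Every surviving region has $\operatorname{Var}\Delta_k\le C\tau\le Cv$. Proposition 4.1 and (6.3) now give

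$$\|\tilde F_{\hat k}-F\|_\infty\le C\big(n^{-1/2}+n^{-1/8}v^{5/8}\big).$$

For $s>3/8$ we have $v=n^{-3/5}$, and the bound is $Cn^{-1/2}$. For $1/4<s\le3/8$ we have $v=\tau$, and the bound is at most $Cn^{-\gamma(s)}(\log n)^{3/8}$. $\square$
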